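\documentclass[10pt]{article}
\usepackage[top=1in,bottom=1.25in,left=1.25in,right=1.25in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newcommand{\T}{\mathsf{T}}
\newcommand{\wX}{\widetilde X}
\newcommand{\lmax}{\ell_{\max}}
\newcommand{\var}{\operatorname{var}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\title{Sketched regression with many covariates: a central limit theorem and a sharp threshold for the Clarkson--Woodruff sketch}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A sketch replaces $n$ observations by $k$ random linear combinations. The Gaussian sketch yields exact confidence sets for the full data regression coefficients. The same sets are used with the much faster Clarkson--Woodruff sketch, but the supporting theory keeps the number of covariates $p$ fixed. We prove a conditional central limit theorem in which $p/k$ need only stay bounded away from one. It assumes polynomially small leverage scores, a bound on the largest residual relative to the largest leverage score, and a mild upper bound on $n$. The limit has the Gaussian variance and an explicit shift, provided that an explicit upper bound on the shift stays bounded. Suppose that $p$ is proportional to $k$, that $n/k$ grows polynomially, and that the data have comparable leverage scores and no outlying residual. Then the Gaussian confidence ellipsoid has its nominal asymptotic coverage if and only if $n/k^{5/4}\to\infty$. The same condition validates every $t$ interval, and the exponent cannot be lowered. We also treat partial sketching and sketches with several nonzero entries per column.
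\end{abstract}

\section{Introduction}
Sketching makes a large regression cheap by solving a small random surrogate for it. The answer is random, so a user needs to know how far it may lie from the answer that the full data would have given. This paper determines when the usual confidence statements can be trusted for the fastest common sketch, in problems with many covariates.

Let $y$ be a response vector of length $n$ and $X$ an $n\times p$ design matrix. The target is $\beta_F=(X^\T X)^{-1}X^\T y$. A random $k\times n$ matrix $S$ gives the sketched data $\wX=SX$ and $\widetilde y=Sy$. The complete sketching estimator and the rescaled partial sketching estimator are
\[
\beta_S=(\wX^\T\wX)^{-1}\wX^\T\widetilde y,\qquad
\beta_P^*=\frac{k-p-1}{k}(\wX^\T\wX)^{-1}X^\T y .
\]
Throughout, the data are fixed and only $S$ is random.

\citet{AAR} showed that a Gaussian $S$ makes the sketched data follow a normal linear model with coefficient vector $\beta_F$. They extended the resulting inference to the Clarkson--Woodruff and Hadamard sketches by proving that the whole sketched dataset becomes normal as $n\to\infty$, with $k$ and $p$ fixed. Their main application, however, has $p=1000$ and $k=1500$. In a second application they found accurate coverage even though tests rejected joint normality, and they suggested that normality of the sketched residual might be enough.

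We give a limit theory for the Clarkson--Woodruff sketch that includes $p$ proportional to $k$. It rests on two conditions on the leverage scores and residuals, stated in Section~\ref{sec:assumptions}, and does not pass through normality of the sketched data. The variance of the estimators is the Gaussian one. Their mean is not, and the difference can be much larger than the standard deviation. For well behaved data with $p$ proportional to $k$, the two are of equal order when $n$ is of order $k^{5/4}$. Below this size the coverage of a $t$ interval can tend to zero, even though the leverage scores vanish and each sketched residual is asymptotically normal.

Section~\ref{sec:background} reviews earlier work. Section~\ref{sec:asymptotics} states the central limit theorem and applies it to both estimators. Section~\ref{sec:thresholds} gives the thresholds. All proofs are in the Supplementary Information.

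\section{Background and related work}\label{sec:background}
\subsection{Preliminaries}
Write $e=y-X\beta_F$, $RSS_F=\|e\|^2$ and $MSS_F=\|X\beta_F\|^2$. Let $A$ be the matrix that is sketched: $A=[X,y]$ for complete sketching and $A=X$ for partial sketching. It has $d=p+1$ or $d=p$ columns and is assumed to have full column rank. Its leverage scores $\ell_1,\dots,\ell_n$ are the diagonal entries of $A(A^\T A)^{-1}A^\T$. They sum to $d$, and $\lmax$ denotes the largest.

The Clarkson--Woodruff sketch \citep{CW} has independent columns, each uniform on $\{\pm f_1,\dots,\pm f_k\}$, where $f_1,\dots,f_k$ is the standard basis of $\mathbb R^k$. Thus each observation is added, with a random sign, to one random row of the sketch. The cost is proportional to the number of nonzero entries of $A$.

\subsection{Gaussian sketching}
Put $\hat\sigma^2=\|\widetilde y-\wX\beta_S\|^2/(k-p)$. For a nonzero vector $w\in\mathbb R^p$, define
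\begin{equation}\label{eq:pivots}
T=\frac{w^\T(\beta_S-\beta_F)}{\hat\sigma\{w^\T(\wX^\T\wX)^{-1}w\}^{1/2}},\qquad
F=\frac{\|\wX(\beta_S-\beta_F)\|^2}{p\,\hat\sigma^2}.
\end{equation}
Under the Gaussian sketch these have the $t_{k-p}$ and $F_{p,k-p}$ distributions. Fix $\alpha\in(0,1)$. By the \emph{$t$ interval} and the \emph{ellipsoid} we mean the level $1-\alpha$ confidence sets for $w^\T\beta_F$ and $\beta_F$ obtained by comparing $|T|$ and $F$ with the corresponding quantiles.

\subsection{Existing asymptotic results}
The closest work after \citet{AAR} is that of \citet{ZLD} and \citet{WZD}. The former includes inference with growing $p$ for dense sketches. The latter treats sparse and Hadamard sketches with growing $k$ and fixed $p$. The bootstrap theory of \citet{LWM} and the results of \citet{LN} also concern fixed dimension. We know of no published limit law for \eqref{eq:pivots} under the Clarkson--Woodruff sketch with $p$ proportional to $k$.

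More is known about the size of the error. \citet{DL} and \citet{Der} obtain its leading order for several sketches, and \citet{EW} document empirical agreement between fast and dense sketches. \citet{DLDM} bound the bias of the inverse sketched Gram matrix for data aware sparse sketches. \citet{PSW} show that coordinatewise error bounds can fail for the Clarkson--Woodruff sketch on worst case data. Confidence intervals call for finer information, since they require the law of the error on the scale $k^{-1/2}$.

Our proof borrows several devices from random matrix theory. The block matrix and the moment notation follow \citet{KY}. The differential equation for the characteristic function goes back to \citet{Tik}. Singular values are controlled by the theorem of \citet{BvH}, which \citet{CDDR} applied to sparse embeddings. Our shift is a fourth order effect, like the shift of the spectral edge of sparse matrices in \citet{LS}.

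\section{Asymptotics}\label{sec:asymptotics}
\subsection{Preliminaries}\label{sec:assumptions}
We consider a deterministic sequence of datasets indexed by $k\to\infty$. All dimensions and vectors may depend on $k$. Unless stated otherwise, $S$ is a Clarkson--Woodruff sketch. Fix $\epsilon\in(0,1)$, which may be arbitrarily small.

\begin{assumption}\label{a1}
$d\le(1-\epsilon)k$, \ $\lmax\le k^{-\epsilon}$ \ and \ $\log n\le k^{\epsilon/10}$.
\end{assumption}

The second assumption concerns a unit vector $b=(b_1,\dots,b_n)^\T$ in the column space of $A$. It will be the normalised residual for complete sketching, and the normalised vector of fitted values for partial sketching.

\begin{assumption}\label{a2}
$k\,\lmax\max_i b_i^2\le k^{-\epsilon}$.
\end{assumption}

Given Assumption~\ref{a1}, this holds whenever $\max_ib_i^2\le1/k$. Since $b_i^2\le\ell_i$, it also holds for every response if $\lmax\le k^{-(1+\epsilon)/2}$.

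Its right side cannot be replaced by a constant. Take $p=1$, and let $X$ and $y$ be the indicators of disjoint sets of $r_1\le r_2$ observations, with $r_1\le k/2$. The left side is then $k/(r_1r_2)$. With probability at least $(1-r_1/k)^{r_2}$ no row of the sketch meets both sets, and then $T=0$. If $r_1r_2=O(k)$, this probability stays away from zero and $T$ is not asymptotically standard normal.

Under Assumption~\ref{a1}, $SA$ has full column rank with probability tending to one. Statistics may be defined arbitrarily on the remaining event.

\subsection{Sketching central limit theorem}
Both estimators can be expressed through the matrix $K=A(A^\T S^\T SA)^{-1}A^\T$. For $a$ in the column space of $A$, define
\begin{gather*}
\tau=1-\frac dk,\qquad \theta=\frac1k\sum_{i=1}^n\ell_i^2,\\
\mu(a,b)=\sqrt k\,\theta\sum_{i=1}^n a_ib_i\ell_i,\qquad
B=\sqrt k\,\theta\Big(\sum_{i=1}^n b_i^2\ell_i^2\Big)^{1/2}.
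\end{gather*}
If $\|a\|\le1$, then $|\mu(a,b)|\le B\le\sqrt k\,\lmax^2$.

\begin{theorem}\label{thm:clt}
Suppose that Assumptions~\ref{a1} and~\ref{a2} hold. Let $a$ lie in the column space of $A$, with $\|a\|\le1$, and let $|c|\le1$. Put
\begin{align*}
W&=\sqrt k\,(\tau a^\T Kb-a^\T b)+c\sqrt k\,(\|Sb\|^2-1),\\
\sigma^2&=\{\|a\|^2+(a^\T b)^2\}/\tau-4c\,a^\T b+2c^2 .
\end{align*}
\begin{enumerate}
\item[(i)] If $B$ is bounded, then $E\exp(\mathrm itW)-\exp\{\mathrm it\mu(a,b)-t^2\sigma^2/2\}\to0$ for every real $t$.
\item[(ii)] If $B\to\infty$, then $\{W-\mu(a,b)\}/B\to0$ in probability.
\end{enumerate}
\end{theorem}

The shift has a simple origin. The observations sent to one row of the sketch have a random total leverage, with variance close to $\theta$. As a result, the rows of the sketch have unequal leverage. The effective weight of an observation is a nonlinear function of its own leverage and that of the row it joins. Averaging over rows leaves a relative change in weight of order $\theta\ell_i$. In effect, the sketch aims at a slightly reweighted least squares fit.

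\subsection{Sketching estimators}
For $w\ne0$ let
\begin{equation}\label{eq:a}
a=X(X^\T X)^{-1}w\big/\{w^\T(X^\T X)^{-1}w\}^{1/2},
\end{equation}
which is a unit vector. No condition is placed on $w$. Let $\Phi$ be the standard normal distribution function.

\begin{theorem}\label{thm:complete}
Suppose that Assumptions~\ref{a1} and~\ref{a2} hold with $A=[X,y]$ and $b=e/\|e\|$. For the statements about the ellipsoid, suppose also that $\liminf p/k>0$.
\begin{enumerate}
\item[(i)] If $B$ is bounded, then $T+\sqrt\tau\,\mu(a,b)\to N(0,1)$ in distribution, and the coverage of the ellipsoid is
\[
\Phi\Big[\Phi^{-1}(1-\alpha)-\Big\{\frac{\tau}{2(1-\tau)}\Big\}^{1/2}\mu(b,b)\Big]+o(1).
\]
\item[(ii)] Suppose that $B\to\infty$. The coverage of the $t$ interval tends to zero if $\liminf|\mu(a,b)|/B>0$. The coverage of the ellipsoid tends to zero if $\liminf\mu(b,b)/B>0$.
\end{enumerate}
\end{theorem}

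For bounded $B$, the $t$ interval therefore has asymptotic coverage $1-\alpha$ if and only if $\mu(a,b)\to0$. In particular, under Assumption~\ref{a1} it has this coverage for every response and every $w$ when $\lmax\le k^{-(1+\epsilon)/2}$.

For partial sketching we use a plug-in version of the leading term of the Gaussian variance found by \citet{AAR},
\[
\hat V=\frac{\tau\,(y^\T X\beta_P^*)\,w^\T(\wX^\T\wX)^{-1}w+(w^\T\beta_P^*)^2}{k-p}.
\]

\begin{theorem}\label{thm:partial}
Suppose that $\beta_F\neq0$, that Assumptions~\ref{a1} and~\ref{a2} hold with $A=X$ and $b=X\beta_F/\|X\beta_F\|$, and that $B$ is bounded. Then, in distribution,
\[
\frac{w^\T(\beta_P^*-\beta_F)}{\hat V^{1/2}}-\Big\{\frac{\tau}{1+(a^\T b)^2}\Big\}^{1/2}\mu(a,b)\to N(0,1).
\]
\end{theorem}

\section{Thresholds for valid inference}\label{sec:thresholds}
\subsection{Size of the source dataset}
Call a sequence of datasets \emph{regular} if $\max_ie_i^2\le RSS_F/k$ and, for some constant $C_0$, all leverage scores of $[X,y]$ lie between $d/(C_0n)$ and $C_0d/n$.

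\begin{theorem}\label{thm:threshold}
Suppose that $p/k\to\gamma\in(0,1)$ and $k^{1+\epsilon}\le n\le k^{1/\epsilon}$.
\begin{enumerate}
\item[(i)] For every regular sequence, the coverage of the ellipsoid tends to $1-\alpha$ if and only if $n/k^{5/4}\to\infty$. It tends to zero if $n/k^{5/4}\to0$.
\item[(ii)] If $n/k^{5/4}\to\infty$, then for every regular sequence the coverage of the $t$ interval tends to $1-\alpha$, uniformly in $w$.
\item[(iii)] There is a regular sequence for which the coverage of the $t$ interval for the intercept tends to $1-\alpha$ only if $n/k^{5/4}\to\infty$, and tends to zero if $n/k^{5/4}\to0$.
\end{enumerate}
\end{theorem}

Part (i) holds for each regular sequence, so the threshold is not caused by a specially chosen design. In part (iii) every residual has absolute value asymptotic to $(RSS_F/n)^{1/2}$. Lindeberg's theorem then shows that each standardised entry of $Se$ is asymptotically normal. With many covariates, this property is not sufficient for valid intervals.

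\subsection{Sparsity of the sketch}
A common variant is $S=\zeta^{-1/2}(S_1+\dots+S_\zeta)$, where the $S_j$ are independent Clarkson--Woodruff sketches. It has at most $\zeta$ nonzero entries per column. The next result needs no assumption on the leverage scores.

\begin{theorem}\label{thm:sparse}
For this sketch, suppose that $p\le(1-\epsilon)k$, $n\le k^{1/\epsilon}$ and $k^\epsilon\le\zeta\le k$.
\begin{enumerate}
\item[(i)] If $\zeta\ge k^{1/2+\epsilon}$, the coverage of the $t$ interval tends to $1-\alpha$, uniformly over all datasets of full column rank and all $w$.
\item[(ii)] If $\zeta/k^{1/4}\to\infty$, the same holds over those datasets with $\max_ie_i^2\le RSS_F/k$.
\item[(iii)] If $\zeta/k^{1/4}\to0$ and $p/k\to\gamma\in(0,1)$, there are datasets with $n=2k$ and $\max_ie_i^2\le RSS_F/k$ for which the coverage for the intercept tends to zero.
\end{enumerate}
\end{theorem}

The exponent in (i) is also sharp, by the example in Section~\ref{sec:assumptions} with $r_1=r_2=\zeta$.

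\section{Discussion}
Gaussian inference for the Clarkson--Woodruff sketch remains valid far beyond fixed dimension, and Theorem~\ref{thm:complete} identifies the term that eventually invalidates it. With equal leverage scores, $B=d^3/(n^2\sqrt k)$. At the dimensions of the genetic example of \citet{AAR}, with $n=132353$, this is about $0.0015$. We do not have the leverage scores of that dataset, but a shift of this order is consistent with the accurate coverage they report. Lemma~\ref{lem:diag} below relates $\theta$ to the empirical variance of the leverage scores of the sketch, which can be computed without returning to the data.

Three cases are not covered. We do not allow $p/k\to1$. We do not determine the coverage of a particular interval when $B\to\infty$ and $\mu(a,b)=o(B)$. Finally, the proof uses independence of the columns of $S$, so it does not apply to the Hadamard sketch.

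\appendix
\section*{Supplementary Information}
\setcounter{equation}{0}
\renewcommand\theequation{S.\arabic{equation}}

\section{Notation and standard tools}
Assumptions~\ref{a1} and~\ref{a2} are in force in Sections A to D, and $k$ is large. Constants $C$ depend only on $\epsilon$ and on the order of the moment being bounded. All estimates are uniform in $i$ and in deterministic vectors of norm at most one. Put
\[
\ell=\max(\lmax,k^{-1}),\qquad \bar b=\max(\max_i|b_i|,k^{-1/2}).
\]
Then, for $m\ge2$,
\begin{equation}\label{eq:sizes}
\theta\le\ell\le k\ell\bar b^2\le k^{-\epsilon},\qquad
\Big(\sum_i\ell_i^{m/2}\Big)^{1/m}\le k^{2/m}\sqrt\ell .
\end{equation}
Write $\|Y\|_m=(E|Y|^m)^{1/m}$. For deterministic $\phi$, write $Y\prec\phi$ if $\|Y\|_m=O(k^\kappa\phi)$ for every $m\geq1$ and $\kappa>0$. This relation is preserved by products and by maxima over $k$ variables.

Let $U$ be an orthonormal basis for the column space of $A$, with rows $u_i^\T$. Then $\|u_i\|^2=\ell_i$ and $\sum_iu_iu_i^\T=I_d$. We identify $a$ and $b$ with their coordinates in this basis, so that $b_i=u_i^\T b$. Let $s_i=\pm f_{h_i}$ be column $i$ of $S$, and let $E_i$ denote expectation over $s_i$ alone. Put
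\[
M=SU=\sum_is_iu_i^\T,\quad G=M^\T M,\quad Q=I_k-MG^{-1}M^\T,\quad L_h=\sum_i\ell_i1\{h_i=h\}.
\]
The form $a^\T Kb$ becomes $a^\T G^{-1}b$. Regard $\mathbb R^k$ and $\mathbb R^d$ as complementary coordinate subspaces of $\mathbb R^{k+d}$, and set
\[
H=\begin{pmatrix}I_k&M\\M^\T&0\end{pmatrix},\qquad
R=H^{-1}=\begin{pmatrix}Q&MG^{-1}\\G^{-1}M^\T&-G^{-1}\end{pmatrix}.
\]
The matrices $M_i,G_i,Q^{(i)},H_i,R_i$ are defined in the same way with observation $i$ omitted. Thus $H-H_i=s_iu_i^\T+u_is_i^\T$, which has norm $\sqrt{\ell_i}$.

\begin{lemma}\label{lem:moment}
Let $Z$ be a function of $s_1,\dots,s_n$, and let $Z_i$ be a function of the columns other than $s_i$. Then $\var Z\le\sum_iE(Z-Z_i)^2$, and for $m\ge2$,
\[
\|Z-EZ\|_m\le C\Big\|\Big\{\sum_iE_i(Z-Z_i)^2\Big\}^{1/2}\Big\|_m+C\Big(\sum_iE|Z-Z_i|^m\Big)^{1/m}.
\]
\end{lemma}
\begin{proof}
Let $\mathcal F_i$ be generated by $s_1,\dots,s_i$. The martingale differences of $Z$ are $E(Z-E_iZ\mid\mathcal F_i)$. Their $m$th absolute moments are at most $2^mE|Z-Z_i|^m$. Their conditional variances are at most $E(Y_i\mid\mathcal F_{i-1})$, where $Y_i=E_i(Z-Z_i)^2$. This gives the first claim, which is the Efron--Stein inequality. The second follows from the martingale Rosenthal inequality and the bound $\|\sum E(Y_i\mid\mathcal F_{i-1})\|_{m/2}\le C\|\sum Y_i\|_{m/2}$ for nonnegative $Y_i$, both in \citet{Bur}.
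\end{proof}

Call a quantity \emph{negligible} if it is $O(n^{-j})$ for every $j$. Since $n\ge1/\lmax\ge k^\epsilon$, it is then also smaller than every power of $1/k$.

\begin{lemma}\label{lem:good}
There is a constant $K_0$ such that the event
\[
\mathcal E=\{\|H\|\le K_0,\ \|H^{-1}\|\le K_0,\ \max_hL_h\le2\}
\]
fails with negligible probability.
\end{lemma}
\begin{proof}
We use the spectrum universality theorem of \citet{BvH}. Let $H$ be a symmetric matrix of order $N$ such that $H-EH$ is a sum of independent centred symmetric matrices of norm at most $\varrho$. Let $H'$ be an independent Gaussian matrix with the same mean and covariance. Put $\varsigma^2=\|E(H-EH)^2\|$ and $\varsigma_*^2=\sup E|\langle x,(H-EH)z\rangle|^2$, the supremum being over unit vectors. With probability at least $1-N\exp(-t)$, the Hausdorff distance between the spectra of $H$ and $H'$ is at most
\[
C(\varsigma_*t^{1/2}+\varrho^{1/3}\varsigma^{2/3}t^{2/3}+\varrho t).
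\]
Here $\varrho\le k^{-\epsilon/2}$, $\varsigma=1$ and $\varsigma_*\le2/\sqrt k$. With $t=k^{\epsilon/5}$, the distance is $o(1)$ outside an event of negligible probability.

In $H'$ the block $M$ has independent $N(0,1/k)$ entries. Its singular values $\sigma_j$ lie in $[\epsilon/4,3]$ except with probability exponentially small in $k$ \citep{DS}. The eigenvalues of $H'$ are $1$ and $\{1\pm(1+4\sigma_j^2)^{1/2}\}/2$, so they are bounded and bounded away from zero. The same follows for $H$. Finally, $L_h$ is a sum of independent variables in $[0,\ell]$ with mean $d/k\le1$. Bernstein's inequality gives $\Pr(L_h>2)\le\exp\{-3/(8\ell)\}$.
\end{proof}

From now on, set $R$ or $R_i$, with all its blocks, equal to zero if the inverse does not exist or has norm above $2K_0$. On $\mathcal E$ none of these matrices is changed. Every random variable to which we apply expectations below is then bounded by a power of $n$. Hence a relation valid on $\mathcal E$ may be used inside $E$, $E_i$ or a sum over $i$, at a cost that is negligible in every $L^m$. We omit these errors.

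\section{Removing one observation}
Fix $i$. For $x\in\mathbb R^{k+d}$ with $\|x\|\le1$, define the following quantities, suppressing their dependence on $i$:
\begin{gather*}
x_s=s_i^\T R_ix,\quad x_u=u_i^\T R_ix,\quad q=s_i^\T R_is_i,\quad r=s_i^\T R_iu_i,\quad \lambda=-u_i^\T R_iu_i,\\
\Delta=(1+r)^2+q\lambda .
\end{gather*}
The variables $x_u$ and $\lambda$ do not depend on $s_i$. The variables $x_s$ and $r$ are linear in $s_i$, and $q$ is even in $s_i$. Since $Es_is_i^\T=I_k/k$,
\begin{equation}\label{eq:basic}
\begin{gathered}
0\le q\le1,\quad 0\le\lambda\le C\ell_i,\quad |x_s|\le C,\quad |x_u|+|r|\le C\sqrt{\ell_i},\\
E_ix_s^2\le C/k,\qquad E_ir^2\le C\ell_i/k,\qquad E_iq=\operatorname{tr}(Q^{(i)})/k=\tau .
\end{gathered}
\end{equation}
In particular $\Delta=1+O(\sqrt\ell)$. The Woodbury formula for the rank two update gives
\begin{gather}
x^\T Rz-x^\T R_iz=\{qx_uz_u-(1+r)(x_sz_u+x_uz_s)-\lambda x_sz_s\}/\Delta,\label{eq:update}\\
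s_i^\T Rx=\{(1+r)x_s-qx_u\}/\Delta,\qquad u_i^\T Rx=\{\lambda x_s+(1+r)x_u\}/\Delta .\label{eq:su}
\end{gather}
We also use \eqref{eq:update} in the form
\begin{equation}\label{eq:split}
\begin{gathered}
x^\T Rz=\Big(x^\T R_iz+\frac{\tau x_uz_u}{1+\tau\lambda}\Big)-(x_sz_u+x_uz_s)-\lambda x_sz_s+\rho,\\
|\rho|\le C(|q-\tau|+|r|)|x_uz_u|+C\sqrt\ell\,(|x_sz_u|+|x_uz_s|+\ell_i|x_sz_s|).
\end{gathered}
\end{equation}
The first bracket does not depend on $s_i$.

In the other direction,
\begin{equation}\label{eq:back}
R_ix=Rx+(u_i^\T Rx)R_is_i+(s_i^\T Rx)R_iu_i .
\end{equation}
Hence $x_u-u_i^\T Rx=r\,u_i^\T Rx-\lambda\,s_i^\T Rx$. On $\mathcal E$ we have $\sum_i\ell_i^2(s_i^\T Rx)^2\le\ell\sum_hL_h(f_h^\T Rx)^2\le C\ell$. Therefore
\begin{equation}\label{eq:sum}
\sum_i(x_u-u_i^\T Rx)^2\le C\ell,\qquad \sum_ix_u^2\le C .
\end{equation}

Put $v=k^{-1}\sum_h(Q_{hh}-\tau)^2$ and $v_i=E_i(q-\tau)^2=k^{-1}\sum_h(Q^{(i)}_{hh}-\tau)^2$. The matrix $R-R_i$ has rank at most two and norm at most $C\sqrt{\ell_i}$. It follows that, with $v_+=v+1/k$,
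\begin{equation}\label{eq:v}
|\sqrt{v_i}-\sqrt v|\le C/\sqrt k,\qquad E_i(|q-\tau|+|r|)^2\le Cv_+ .
\end{equation}

The proof rests on the following representation. For $z\in\mathbb R^d$ put $z_i=u_i^\T z$, so that $Hz=\sum_iz_is_i$ and $z=\sum_iz_iu_i$. Multiplying these by $x^\T R$ and using \eqref{eq:su} gives
\begin{equation}\label{eq:rep}
x^\T z+\tau x^\T Rz=\sum_iz_i\xi_i(x),\qquad
\xi_i(x)=\frac{(1+r+\tau\lambda)x_s-(q-\tau-\tau r)x_u}{\Delta}.
\end{equation}
Each $\xi_i$ is nearly centred given the other columns. For $x\in\mathbb R^d$ we claim that
\begin{equation}\label{eq:mean}
E_i\xi_i(x)=\lambda v_ix_u\{1+O(\ell)\}+O\big(|x_u|/k+\sqrt{\ell\ell_i}/k\big).
\end{equation}
To see this, expand in $r$. The coefficient of $x_s$ in $\xi_i(x)$ is
\[
\frac{1+\tau\lambda}{1+q\lambda}-r+O(\sqrt\ell\,|r|).
\]
The first term is even in $s_i$ and contributes nothing. The second contributes $-E_i(rx_s)=-u_i^\T G_i^{-1}x/k=x_u/k$. The third contributes $O(\sqrt{\ell\ell_i}/k)$ by \eqref{eq:basic}. The coefficient of $-x_u$ is $(q-\tau)/(1+q\lambda)$, plus a term odd in $s_i$, plus $O(r^2)$. Since $E_iq=\tau$,
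\[
E_i\frac{q-\tau}{1+q\lambda}=-E_i\frac{\lambda(q-\tau)^2}{(1+\tau\lambda)(1+q\lambda)}=-\lambda v_i\{1+O(\ell)\}.
\]
This proves \eqref{eq:mean}.

\section{Estimates for the inverse}
\begin{lemma}\label{lem:entries}
For $x,z\in\mathbb R^d$ of norm at most one and $1\le h,j\le k$, each of
\[
x^\T Rz+x^\T z/\tau,\qquad f_h^\T Rx,\qquad Q_{hj}-\tau1\{h=j\},\qquad f_h^\T Mx
\]
is $\prec\sqrt\ell$. Consequently $v_+\prec\ell$ and $\lambda-\ell_i/\tau\prec\ell_i\sqrt\ell$.
\end{lemma}
\begin{proof}
First let $x,z\in\mathbb R^{k+d}$ be unit vectors. Apply Lemma~\ref{lem:moment} with $Z=x^\T Rz$ and $Z_i=x^\T R_iz$. By \eqref{eq:basic}, \eqref{eq:update} and \eqref{eq:sum}, we have $|Z-Z_i|\le C\sqrt{\ell_i}$ and
\[
\sum_iE_i(Z-Z_i)^2\le C\sum_i\{x_u^2z_u^2+(x_u^2+z_u^2+\ell_i^2)/k\}\le C\ell .
\]
Thus $Z-EZ\prec\sqrt\ell$, by \eqref{eq:sizes}. The same two bounds hold for the centred sum $f_h^\T Mx$.

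It remains to find the means. The law of $S$ is invariant under permutations and sign changes of its rows, and $\operatorname{tr}Q=k\tau$. Hence $EQ=\tau I_k$ and $Ef_h^\T Rx=0$ for $x\in\mathbb R^d$. For $x,z\in\mathbb R^d$, equations \eqref{eq:rep} and \eqref{eq:mean} give
\[
|x^\T z+\tau Ex^\T Rz|\le CE\sum_i|z_i|(\ell|x_u|+\sqrt{\ell\ell_i}/k)\le C\ell .
\]
The claim about $\lambda$ also uses $\|R-R_i\|\le C\sqrt\ell$.
\end{proof}

\begin{lemma}\label{lem:diag}
$E|v-\tau^2\theta|=o(\theta)+O(k^{-1/2})$.
\end{lemma}
\begin{proof}
We show that $Q_{hh}-\tau$ is close to $-\tau(L_h-d/k)$. Let $Z=Q_{11}+\tau L_1$. Use \eqref{eq:split} with $x=z=f_1$, and let $Z_i$ be its first bracket plus $\tau\sum_{j\ne i}\ell_j1\{h_j=1\}$. Then
\[
Z-Z_i=(\tau\ell_i1\{h_i=1\}-\lambda x_s^2)+(\rho-2x_sx_u).
\]
The conditional second moment of the first part is
\[
\frac1k\Big[\{\tau\ell_i-\lambda(Q^{(i)}_{11})^2\}^2+\lambda^2\sum_{h\ne1}(Q^{(i)}_{1h})^4\Big]\prec\frac{\ell_i^2\ell}{k},
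\]
by Lemma~\ref{lem:entries} and $\sum_h(Q^{(i)}_{1h})^2\le1$. By \eqref{eq:basic}, \eqref{eq:sum} and \eqref{eq:v}, the conditional second moments of the second part sum to at most $C(\ell v_++1/k+\ell\theta)$. Therefore
\[
\var Z\le o(\theta)+C/k+C\ell\,Ev .
\]
Let $v_*=\tau^2k^{-1}\sum_h(L_h-d/k)^2$, so that $Ev_*\le\theta$. The triangle inequality and exchangeability of the rows give $E(\sqrt v-\sqrt{v_*})^2\le\var Z$. In particular $Ev\le2\theta+2\var Z$, and substituting this above yields $\var Z=o(\theta)+O(1/k)$. Hence
\[
E|v-v_*|\le\var Z+2(\theta\var Z)^{1/2}=o(\theta)+O(k^{-1/2}).
\]
Finally,
\[
v_*/\tau^2=\theta(1-1/k)+\frac2k\sum_{i<j}\ell_i\ell_j(1\{h_i=h_j\}-1/k).
\]
The summands are centred and uncorrelated, so the last term has variance at most $2\theta^2/k$.
\end{proof}

\begin{lemma}\label{lem:drift}
Let $D=\sqrt k\sum_ib_iE_i\xi_i(a)$. Then $E|D+\mu(a,b)|=o(1+B)$.
\end{lemma}
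\begin{proof}
Put $\omega=(\sum_ib_i^2\ell_i^2)^{1/2}\le\ell$, so that $B=\sqrt k\theta\omega$. By \eqref{eq:mean} and \eqref{eq:sum},
\[
D=\sqrt k\sum_ib_i\lambda v_ia_u\{1+O(\ell)\}+O(\sqrt\ell).
\]
We make three replacements and bound each error in $L^1$, using the Cauchy--Schwarz inequality and \eqref{eq:sum}. Replacing $v_i\{1+O(\ell)\}$ by $\tau^2\theta$ costs $\sqrt k\,\omega\{o(\theta)+O(k^{-1/2})\}$, by \eqref{eq:v} and Lemma~\ref{lem:diag}. Replacing $\lambda$ by $\ell_i/\tau$ then costs $o(B)$, by Lemma~\ref{lem:entries}. Replacing $a_u$ by $u_i^\T Ra$ costs $O(B\sqrt\ell)$.

What remains is $\sqrt k\,\tau\theta\,z^\T Ra$, where $z=\sum_ib_i\ell_iu_i$ has norm at most $\omega$. By Lemma~\ref{lem:entries}, this is within $o(B)$ in $L^1$ of $-\sqrt k\,\theta z^\T a=-\mu(a,b)$.
\end{proof}

The next lemma says that multiplication by $R_i$ does not make the vector $b$ much less evenly spread.

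\begin{lemma}\label{lem:flat}
Let $\Gamma=\max_i(|u_i^\T R_ib|+\max_h|f_h^\T R_ib|)$. Then $\Gamma\prec\bar b(1+B)$.
\end{lemma}
\begin{proof}
Fix $m>6/\epsilon$ and put
\[
\Lambda=\sup_{\|x\|=1}\|x^\T(R-ER)b\|_m,\qquad N_1=\max_h|f_h^\T Rb|,\qquad N_2=\Big(\sum_i|u_i^\T Rb|^m\Big)^{1/m},
\]
where $x$ ranges over $\mathbb R^{k+d}$. Then $\Lambda$ is finite and $\|N_1\|_m\le k^{1/m}\Lambda$. By \eqref{eq:rep} and Lemma~\ref{lem:drift}, every unit vector $x\in\mathbb R^d$ satisfies $|x^\T b+\tau Ex^\T Rb|\le C(1+B)/\sqrt k$. Apply this in the directions $u_i$. With \eqref{eq:sizes} and $(\sum_i|b_i|^m)^{1/m}\le k^{1/m}\bar b$, it gives
\begin{equation}\label{eq:N2}
\|N_2\|_m\le Ck^{2/m}\{\bar b(1+B)+\sqrt\ell\,\Lambda\}.
\end{equation}
By \eqref{eq:back}, $|b_u|\le C(|u_i^\T Rb|+\ell_iN_1)$ and $\Gamma\le C(N_1+N_2)$.

Now let $Z=x^\T Rb$ and $Z_i=x^\T R_ib$. Equation \eqref{eq:update} gives
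\[
|Z-Z_i|\le C(|x_u|+|x_s|)|b_u|+C(|x_u|+\ell_i|x_s|)|b_s| .
\]
Whatever the value of $s_i$, we have $|b_s|\le\max_h|f_h^\T R_ib|$, and this maximum is at most $\Gamma$. Using \eqref{eq:basic} and \eqref{eq:sum}, we obtain
\[
\sum_iE_i(Z-Z_i)^2\le C(1/k+N_2^2+\ell N_1^2),\qquad
|Z-Z_i|\le C\{|u_i^\T Rb|+\sqrt{\ell_i}(N_1+N_2)\}.
\]
Lemma~\ref{lem:moment} and \eqref{eq:N2} now show that
\[
\Lambda\le C(k^{-1/2}+\|N_2\|_m+k^{2/m}\sqrt\ell\,\|N_1\|_m)\le Ck^{2/m}\bar b(1+B)+Ck^{3/m}\sqrt\ell\,\Lambda .
\]
The last coefficient tends to zero. Hence $\Lambda\le Ck^{2/m}\bar b(1+B)$ and $\|\Gamma\|_m\le Ck^{3/m}\bar b(1+B)$. Since $m$ can be taken arbitrarily large, the lemma follows.
\end{proof}

\section{Proof of Theorem \ref{thm:clt} (Sketching central limit theorem)}
Let $g_i=s_i^\T M_ib$. Then
\[
\|Mb\|^2=1+\sum_ib_ig_i,\qquad \|Mb\|^2=\|M_ib\|^2+b_i^2+2b_ig_i .
\]
We may take $W=-\sqrt k(a^\T b+\tau a^\T Rb)+c\sqrt k(\|Mb\|^2-1)$, which agrees with the original definition on $\mathcal E$. By \eqref{eq:rep},
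\begin{equation}\label{eq:W}
W=\sqrt k\sum_ib_i(\eta_i+\eta_i'),\qquad \eta_i=-a_s+cg_i,\qquad \eta_i'=a_s-\xi_i(a).
\end{equation}
Here $E_i\eta_i=0$ and $|\eta_i'|\le C\sqrt\ell\,|a_s|+C(|q-\tau|+|r|)|a_u|$. By \eqref{eq:split}, there is a variable $W_i$ not depending on $s_i$ such that
\[
W-W_i=\sqrt k(\delta_i+\delta_i'),\qquad
\delta_i=\tau(a_sb_u+a_ub_s)+2cb_ig_i,\qquad
\delta_i'=\tau(\lambda a_sb_s-\rho).
\]
Put $t_i=|a_u|+|b_u|+|b_i|$. By \eqref{eq:basic} and \eqref{eq:sum},
\begin{equation}\label{eq:main}
\sum_it_i^2\le C,\qquad kE_i\eta_i^2\le C,\qquad kE_i\delta_i^2\le Ct_i^2 .
\end{equation}
For the primed terms, \eqref{eq:sizes}, \eqref{eq:v} and Lemmas~\ref{lem:entries} and~\ref{lem:flat} give
\begin{equation}\label{eq:err}
\begin{aligned}
k\sum_ib_i^2E_i\eta_i'^2&\le C(\ell+k\bar b^2v_+)\prec k^{-\epsilon},\\
k\sum_iE_i\delta_i'^2&\le C\{\ell+k(v_++\theta)\Gamma^2\}\prec k^{-\epsilon}(1+B)^2 .
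\end{aligned}
\end{equation}

\subsection{Part (ii)}
By \eqref{eq:W} and Lemma~\ref{lem:drift}, $EW=-ED=\mu(a,b)+o(1+B)$. By Lemma~\ref{lem:moment}, \eqref{eq:main} and \eqref{eq:err}, $\var W\le C+o\{(1+B)^2\}$. Chebyshev's inequality completes the proof.

\subsection{Part (i)}
Let $B$ be bounded and let $\psi(x)=\exp(\mathrm itx)$. Errors below are uniform for $t$ in bounded sets. By \eqref{eq:W}, $E\{W\psi(W)\}=J_1+J_2$, where
\[
J_1=\sqrt k\sum_ib_iE\{\psi(W_i)E_i\eta_i'\},\qquad
J_2=\sqrt k\sum_ib_iE[(\eta_i+\eta_i')\{\psi(W)-\psi(W_i)\}].
\]
Replacing $W_i$ by $W$ in $J_1$ costs at most
\[
|t|\Big(k\sum_ib_i^2E\eta_i'^2\Big)^{1/2}\Big\{\sum_iE(W-W_i)^2\Big\}^{1/2}=o(1).
\]
Thus, by Lemma~\ref{lem:drift},
\begin{equation}\label{eq:J1}
J_1=-E\{D\psi(W)\}+o(1)=\mu(a,b)E\psi(W)+o(1).
\end{equation}

In $J_2$, the same use of \eqref{eq:main} and \eqref{eq:err} lets us delete $\eta_i'$ and then replace $W$ by $W_i+\sqrt k\delta_i$, at a cost of $o(1)$. Expand $\psi$ to first order about $W_i$. The remainder is at most
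\[
t^2\sqrt k\,\bar b\sum_iE(|\eta_i|\,k\delta_i^2)\le Ct^2\sqrt k\,\bar b\;E\max_{i,h}(|f_h^\T R_ia|+|f_h^\T M_ib|).
\]
The matrices $R_i$ and $M_i$ are within $C\sqrt\ell$ of $R$ and $M$, so the maximum is $\prec\sqrt\ell$ by Lemma~\ref{lem:entries}. By \eqref{eq:sizes} the remainder tends to zero. Therefore
\[
J_2=\sum_ib_iE\{\psi'(W_i)\,kE_i(\eta_i\delta_i)\}+o(1).
\]
Since $|kE_i(\eta_i\delta_i)|\le Ct_i$, replacing $\psi'(W_i)$ by $\psi'(W)$ costs at most $Ct^2\bar b\,E\sum_it_i|W-W_i|=o(1)$.

It remains to evaluate $\sum_ib_ikE_i(\eta_i\delta_i)$. Because $a_s=s_i^\T M_iG_i^{-1}a$ and $b_s=s_i^\T M_iG_i^{-1}b$,
\begin{gather*}
kE_ia_s^2=a^\T G_i^{-1}a,\qquad kE_i(a_sb_s)=a^\T G_i^{-1}b,\\
kE_i(a_sg_i)=a^\T b,\qquad kE_i(b_sg_i)=1,\qquad kE_ig_i^2=\|M_ib\|^2 .
\end{gather*}
Removing the subscripts $i$ changes these by $O(\sqrt\ell)$. A direct calculation gives $E\|Mb\|^2=1$ and $\var\|Mb\|^2\le2/k$. With Lemma~\ref{lem:entries}, we obtain
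\[
kE_i(\eta_i\delta_i)=b_u(c\tau a^\T b-\|a\|^2)+a_u(c\tau-a^\T b)+2cb_i(c-a^\T b)+O(Yt_i),
\]
where $Y$ does not depend on $i$ and $E|Y|\to0$. By \eqref{eq:sum} and Lemma~\ref{lem:entries}, both $\sum_ib_ib_u+1/\tau$ and $\sum_ib_ia_u+a^\T b/\tau$ tend to zero in $L^1$. Hence $\sum_ib_ikE_i(\eta_i\delta_i)-\sigma^2\to0$ in $L^1$, and $J_2=\sigma^2E\psi'(W)+o(1)$.

Together with \eqref{eq:J1}, this shows that $\varphi(t)=E\exp(\mathrm itW)$ satisfies
\[
\varphi'(t)=\{\mathrm i\mu(a,b)-t\sigma^2\}\varphi(t)+o(1),\qquad\varphi(0)=1,
\]
uniformly on bounded sets. Both $\mu(a,b)$ and $\sigma^2$ are bounded, so integrating the equation proves (i). \qed

\section{Proofs of Theorems \ref{thm:complete} and \ref{thm:partial} (Sketching estimators)}
Write $K_{ab}=a^\T Kb$, and similarly for the other pairs. By Lemma~\ref{lem:entries}, $\tau K_{aa}\to1$, $\tau K_{bb}\to1$ and $\tau K_{ab}-a^\T b\to0$ in probability.

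\subsection{Complete sketching}
Here $a^\T b=0$. Take $U=[U_X,b]$, where $U_X$ is an orthonormal basis for the column space of $X$. Let $G_X=U_X^\T S^\T SU_X$ and $z=G_X^{-1}U_X^\T S^\T Sb$, and write $a$ in the basis $U_X$. With $\kappa^2=w^\T(X^\T X)^{-1}w$,
\[
w^\T(\beta_S-\beta_F)=\kappa\|e\|\,a^\T z,\qquad w^\T(\wX^\T\wX)^{-1}w=\kappa^2a^\T G_X^{-1}a .
\]
Block inversion of $G$ gives
\[
K_{bb}=\frac{RSS_F}{(k-p)\hat\sigma^2},\qquad K_{ab}=-K_{bb}\,a^\T z,\qquad K_{aa}=a^\T G_X^{-1}a+K_{bb}(a^\T z)^2 .
\]
Consequently
\[
T=-\frac{\sqrt{k-p}\,K_{ab}}{(K_{aa}K_{bb}-K_{ab}^2)^{1/2}},\qquad 1+\frac{pF}{k-p}=\|Sb\|^2K_{bb}.
\]
The first identity gives $T=-\sqrt\tau\,W\{1+o_P(1)\}$, where $W$ is as in Theorem~\ref{thm:clt} with $c=0$ and $\sigma^2=1/\tau$. Both claims about $T$ follow.

For the ellipsoid, let $V=\sqrt k(\tau\|Sb\|^2K_{bb}-1)$, an increasing function of $F$. Since $\sqrt k(\|Sb\|^2-1)=O_P(1)$, we have $V=W+o_P(1)$, now with $a=b$, $c=1$ and $\sigma^2=2(1-\tau)/\tau$. This variance is bounded away from zero. If $F$ had the $F_{p,k-p}$ distribution, the central limit theorem for independent $\chi^2$ variables would give $V/\sigma\to N(0,1)$. So the ellipsoid covers $\beta_F$ exactly when $V$ is at most a constant of the form $\sigma\Phi^{-1}(1-\alpha)+o(1)$. Both claims about the ellipsoid now follow from Theorem~\ref{thm:clt}. \qed

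\subsection{Partial sketching}
Here $\tau=1-p/k$ and $X^\T y=MSS_F^{1/2}X^\T b$. Therefore
\begin{gather*}
w^\T\beta_P^*=\kappa\,MSS_F^{1/2}(\tau-1/k)K_{ab},\qquad w^\T\beta_F=\kappa\,MSS_F^{1/2}a^\T b,\\
y^\T X\beta_P^*=MSS_F(\tau-1/k)K_{bb},\qquad w^\T(\wX^\T\wX)^{-1}w=\kappa^2K_{aa}.
\end{gather*}
Take $c=0$ in Theorem~\ref{thm:clt}, so that $\sigma^2=\{1+(a^\T b)^2\}/\tau$. Then
\[
w^\T(\beta_P^*-\beta_F)=\kappa(MSS_F/k)^{1/2}\{W+o_P(1)\},\qquad
\hat V=\kappa^2(MSS_F/k)\{\sigma^2+o_P(1)\},
\]
and the result follows from Slutsky's theorem. \qed

\section{Proofs of Theorems \ref{thm:threshold} and \ref{thm:sparse} (Thresholds)}
Both proofs use the following dataset. Divide the observations into two halves, of sizes $\lceil n/2\rceil$ and $\lfloor n/2\rfloor$. Divide the first half into $d_1=\lceil2d/3\rceil$ groups and the second into $d_2=d-d_1$ groups, as evenly as possible. Let $\mathcal V$ be the span of the $d$ group indicators. Let $b\in\mathcal V$ be the unit vector that is constant on each half, positive on the first, and orthogonal to the vector of ones. Take $y=b$. Let the columns of $X$ be an orthogonal basis of $\mathcal V\cap b^\perp$ whose first member is the vector of ones.

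Then $e=b$, and for the intercept the vector \eqref{eq:a} has all entries equal to $n^{-1/2}$. The leverage of an observation is the reciprocal of the size of its group. The leverage scores in the two halves therefore sum to $d_1$ and $d_2$, and
\begin{equation}\label{eq:example}
\sum_ia_ib_i\ell_i=\{1+o(1)\}\,\frac{d}{3n}.
\end{equation}

\subsection{Size of the source dataset}
A regular sequence satisfies Assumptions~\ref{a1} and~\ref{a2} with a smaller $\epsilon$. All its leverage scores are of exact order $k/n$, and so is $\theta$. Hence $B$ and $\mu(b,b)$ are both of exact order $k^{5/2}/n^2$.

If $n/k^{5/4}\to\infty$, then $B\to0$, and Theorem~\ref{thm:complete}(i) gives nominal coverage for the ellipsoid and for the $t$ interval. The convergence is uniform in $w$ because the sequence of vectors $w$ is arbitrary. Otherwise, there is a subsequence along which $B$ tends to a positive limit or to infinity. In the first case Theorem~\ref{thm:complete}(i) shows that the coverage of the ellipsoid stays below $1-\alpha$ by a positive amount. In the second case, which includes $n/k^{5/4}\to0$, it tends to zero by Theorem~\ref{thm:complete}(ii). This proves (i) and (ii).

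The dataset above is regular for large $k$. By \eqref{eq:example}, $\mu(a,b)$ is of exact order $B$ for its intercept, and the same argument proves (iii). \qed

\subsection{Sparsity of the sketch}
The matrix $SA$ is the Clarkson--Woodruff sketch $[S_1,\dots,S_\zeta]$ applied to $\zeta$ stacked copies of $\zeta^{-1/2}A$. Stacking leaves $A^\T A$, and hence $\beta_F$, unchanged. It replaces $\ell_i$, $a_i$ and $b_i$ by $\zeta$ copies of $\ell_i/\zeta$, $a_i/\sqrt\zeta$ and $b_i/\sqrt\zeta$. Thus $\mu(a,b)$ is divided by $\zeta^2$.

The stacked data satisfy Assumption~\ref{a1} with a smaller $\epsilon$, and have $B\le\sqrt k/\zeta^2$. The left side of Assumption~\ref{a2} is at most $k/\zeta^2$ in case (i), and at most $1/\zeta^2$ in cases (ii) and (iii). In cases (i) and (ii), $B\to0$, so Theorem~\ref{thm:complete}(i) gives nominal coverage along every sequence of datasets and vectors $w$.

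For (iii), use the dataset above with $n=2k$. Before stacking, $b_i^2=1/(2k)$, and both $\theta\ge d^2/(nk)$ and \eqref{eq:example} are bounded away from zero. After stacking, $\mu(a,b)$ and $B$ are therefore both of exact order $\sqrt k/\zeta^2$, which tends to infinity. Theorem~\ref{thm:complete}(ii) completes the proof. \qed

\end{document}
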